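# A short proof of Audibert's rates for classification on nets under polynomial entropy and margin assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audibert [1, Theorem 3.10] gave the convergence rates of empirical risk minimization on almost minimal nets, under a polynomial covering entropy assumption and a margin assumption. For nets contained in the model, we derive these rates from the inequality $e^x\le 1+x+x^2$, Jensen's inequality and one telescoping sum. The sum joins the estimator to the best function in the model and stops at the *mean* distance between them. No uniform deviation bound, peeling or symmetrization is needed.

All exponents and radii of the original theorem are covered. In one boundary case (entropy exponent $q=1$, two-sided margin assumption with $\kappa>1$, fine nets) our bound has an extra logarithm, and we show that the statement is false without it. We also give a direct proof of the rates in [1, Theorems 3.2 and 3.4] for Gibbs classifiers, under a restriction on the temperature when $\kappa=1$ which cannot be dropped.

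**Contents.** 1. Setup and notations. 2. Known proofs. 3. Convergence rates under complexity and margin assumptions. 4. Proofs. Appendix A. Proof of Proposition 3.2. Appendix B. The temperature when $\kappa=1$.

*Key words and phrases.* Empirical risk minimization, margin assumptions, covering entropy, chaining, Gibbs classifiers.

## 1. Setup and notations

Let $(X_i,Y_i)_{i=1}^N$, $N\ge2$, be independent copies of a pair $(X,Y)$ with distribution $\mathbb P$, where the label $Y$ takes finitely many values. For measurable classifiers $f,g$, put
$$R(f)\triangleq\mathbb P[Y\ne f(X)],\qquad r(f)\triangleq\frac1N\sum_{i=1}^N\mathbb 1_{Y_i\ne f(X_i)},\qquad d(f,g)\triangleq\mathbb P[f(X)\ne g(X)].$$
The pseudo-distance $d$ satisfies $|R(f)-R(g)|\le d(f,g)\le1$.

The model $\mathcal F$ is a set of classifiers on which, as in [1], the risk $R$ has a minimizer $\tilde f$. We write
$$\Delta R(f)\triangleq R(f)-R(\tilde f),\qquad \Delta r(f)\triangleq r(f)-r(\tilde f),\qquad \Gamma(f)\triangleq\Delta R(f)-\Delta r(f).$$
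In particular $\Gamma(\tilde f)=0$. Estimators may be randomized, and $\mathbb E$ integrates over both the sample and the randomization.

An *$s$-net* is a finite non-random set of classifiers which has a point within distance $s$ of each $f\in\mathcal F$. Ties between nearest points are broken by a fixed rule.

For a prior distribution $\pi$ on $\mathcal F$, we write $\pi\varphi$ for $\int\varphi\,d\pi$ and assume that $(f,x)\mapsto f(x)$ is measurable. The *Gibbs classifier* is drawn from the distribution $\pi_{-\lambda r}$ whose density with respect to $\pi$ is proportional to $e^{-\lambda r}$.

The letter $C$ stands for constants depending only on the parameters $q,\kappa,C',C'',c'',A$ introduced below. Its value may change at each occurrence.

Section 2 reviews earlier proofs and the ideas we borrow. Section 3 states the results and Section 4 proves the upper bounds. The whole proof of the main theorem is in Sections 4.1 and 4.2. The appendices contain only counterexamples.

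## 2. Known proofs

Fast rates under entropy and margin assumptions go back to Mammen and Tsybakov [12, 16]. We regard Theorem 3.10 of [1] as the main theorem of that paper: it treats every entropy exponent, and its proof underlies Theorems 3.12–3.15 there.

That proof starts from a Bernstein-type inequality in a companion paper. It chains this inequality into a deviation bound valid for all pairs of net points at once, and then reweights the union bound over the scales. The resulting random inequality is solved in eight cases, three of which are written out, and the tail is integrated.

The general theories of Massart and Nédélec [13] and Koltchinskii [11] combine local maximal inequalities, peeling and Talagrand's concentration inequality. Balázs, György and Szepesvári [4] instead subtract a fraction of the excess risk from the empirical process. They bound the supremum of the shifted process by chaining with an extra initial step, under an exponential moment condition and Orlicz norm conditions on the increments.

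The proof below bounds no supremum and no tail probability. Its ingredients are known:

- Chaining is due to Kolmogorov and Dudley [8].
- Chaining the output of an algorithm, rather than a supremum, is done by Audibert and Bousquet [2] and by Asadi, Abbe and Verdú [3], who also credit Fernique. The closest work is that of Chu and Raginsky [7], whose generalization bounds involve mean lengths of links.
- Lemma 4.1 is the usual exponential proof of the maximal inequality, with the variance term kept inside the expectation as in PAC-Bayesian and information bounds [6, 14, 18].
- Applying Jensen's inequality to the margin assumption already appears, for VC classes, in [1, Section 6.14].

Our contribution is to link the chain directly to $\tilde f$ as soon as its scale exceeds the deterministic number $\mathbb E\,d(\hat f,\tilde f)$. This last link may be long for some samples, but only its mean length matters. This choice replaces the whole localization argument. We have not found the theorem proved in this way elsewhere.

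## 3. Convergence rates under complexity and margin assumptions

### 3.1. Assumptions and rates

Let $q\ge0$ and $\kappa\in[1,+\infty]$. For $0<s\le1$, put $h(s)\triangleq s^{-q}$ if $q>0$ and $h(s)\triangleq\log(e/s)$ if $q=0$. We keep the labels of [1].

**(CA1)** For each $s\in(0,1]$ there is an $s$-net of log-cardinality at most $C'h(s)$.

**(MA2)** For each $f\in\mathcal F$, $\;d(f,\tilde f)\le C''\Delta R(f)^{1/\kappa}$.

**(MA3)** (MA2) holds and, for each $f\in\mathcal F$, $\;d(f,\tilde f)\ge c''\Delta R(f)^{1/\kappa}$, where $c''>0$.

We may take $C''\ge1$. When $\kappa=+\infty$, exponents are read as limits and $x^0=1$. Then (MA2) always holds and (MA3) never does. Define
$$w\triangleq\begin{cases}\big[N^{-1}\log(eN^{1/\kappa})\big]^{\frac{\kappa}{2\kappa-1}}&\text{if }q=0,\\[2pt] N^{-\frac{\kappa}{2\kappa-1+q}}&\text{if }q>0,\end{cases}$$
so that $1/N\le w\le1$. The rate $v\le1$ and the order $b$ of the largest radius depend on the margin assumption.

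**Case (i).** Under (MA2),
$$b\triangleq v\triangleq\begin{cases}w&\text{if }q<1,\\ N^{-1/2}\log N&\text{if }q=1,\\ N^{-1/(1+q)}&\text{if }q>1.\end{cases}$$

**Case (ii).** Under (MA3), $v\triangleq w$ and $b\triangleq w^{1/\kappa}$.

### 3.2. Empirical risk minimization on nets

**Theorem 3.1.** *Assume (CA1) and consider either case (i) or case (ii). Let $A\ge1$ and $u\in(0,1]$, and let $\mathcal N\subset\mathcal F$ be a $u$-net with*
$$\log|\mathcal N|\le Ah(u),\qquad h(u)\le ANv,\qquad u\le Ab.\tag{3.1}$$
*In case (ii) with $q\ge1$, assume also that $u\ge b/A$. Then any minimizer $\hat f$ of $r$ on $\mathcal N$ satisfies*
$$\mathbb E\,\Delta R(\hat f)\le Cv.\tag{3.2}$$
*In case (ii) with $q=1$, assumption (3.1) alone gives*
$$\mathbb E\,\Delta R(\hat f)\le Cv\log(2+b/u).\tag{3.3}$$
*The same bounds hold for any randomized estimator $\hat f$ with values in $\mathcal N$ such that $\mathbb E\,\Delta r(\hat f)\le Av$.*

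*Proof.* See Section 4.2. □

*Remark 3.1 (comparison with [1, Theorem 3.10]).* That theorem has the same rates up to constants, the same condition on $|\mathcal N|$ and the same upper bound on $u$. (A radius $u>1$ is allowed there only when $v$ is bounded below, in which case the claim is trivial.) It also requires $u\ge a_N$, with $a_N$ as follows for a constant $c>0$.

| Range | $a_N$ | Order of $h(a_N)$ |
|---|---|---|
| $q=0$ | $\exp(-c\sqrt{Nv})$ | $\sqrt{Nv}$ |
| $0<q<1$ | $c(Nv)^{-1/q}$ | $Nv$ |
| $q=1$, case (i) | $c(N\log N)^{-1/2}$ | $Nv/\sqrt{\log N}$ |
| $q>1$ | $cb$ | $b^{-q}\le Nv$ |
| $q=1$, case (ii) | $cN^{-1/2}$ | $Nv$ |

In every row, $u\ge a_N$ implies $h(u)\le ANv$ for a suitable $A$. So (3.2) contains the first four rows. It also contains the last row when $\kappa=1$, since then $b=N^{-1/2}$. For $q=0$ our range of radii is larger, as it goes down to $\exp(-cNv)$.

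The last row comes from an indicator $\mathbb 1_{q\le1}$ in the definition of $a_N$. With $\mathbb 1_{q<1}$ in its place, one gets $a_N=cb$, and (3.2) covers this row too. With $\mathbb 1_{q\le1}$ and $\kappa>1$, the claimed rate $N^{-1/2}$ is false. Indeed, the next result shows that (3.3) is attained for $\mathcal N=\mathcal F$ and $u=N^{-1/2}$.

**Proposition 3.2.** *Let $q=1$, $1<\kappa<\infty$ and $N=4^n$ with $n$ large enough. There are a distribution and a model satisfying (CA1) with $C'=3$, (MA3) with $c''=1$ and $C''=3$, and $\log|\mathcal F|\le3\sqrt N$, such that every minimizer $\hat f$ of $r$ on $\mathcal F$ has*
$$\mathbb E\,\Delta R(\hat f)\ge\frac{(1-1/\kappa)\,n}{16\sqrt N}.$$

*Proof.* See Appendix A. □

*Remark 3.2 (nets outside the model).* The definition of nets in [1] allows points outside $\mathcal F$, but the proof there applies the margin assumptions to the points of $\mathcal N$. This is why we write $\mathcal N\subset\mathcal F$. The nets in (CA1) are unrestricted. In case (i) it is enough that each point of $\mathcal N$ be within distance $u$ of a point of $\mathcal F$ (Remark 4.1).

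Some such condition is needed. Take $\mathcal F=\{0\}$, $\mathcal N=\{0,1\}$ and $\mathbb P(Y=1)=1-\mathbb P(Y=0)=\frac12-N^{-1/2}$. Both margin assumptions hold with $\kappa=1$. By the central limit theorem, the constant classifier $1$ is selected with probability bounded below, so the mean excess risk has order $N^{-1/2}$.

### 3.3. Gibbs classifier

The other principal upper bounds of [1] assume only a lower bound on the prior mass near $\tilde f$. They follow from the same exponential moment inequality.

**Theorem 3.3.** *Assume (MA2). Let $q\ge0$, $A\ge1$, $\omega\triangleq N^{-\frac{\kappa}{2\kappa-1+q}}$ and*
$$A^{-1}N^{\frac{\kappa+q}{2\kappa-1+q}}\le\lambda\le AN^{\frac{\kappa+q}{2\kappa-1+q}}.$$
*If $\kappa=1$, assume also that $\lambda\le N/(2C'')$. Let $\pi$ be a prior with $p\triangleq\pi(\Delta R\le A\omega)>0$. Then the Gibbs classifier $\hat f\sim\pi_{-\lambda r}$ satisfies*
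$$\mathbb E\,e^{\lambda\Delta R(\hat f)/4}\le p^{-1/2}e^{C\lambda\omega}.\tag{3.4}$$
*Consequently $\mathbb E\,\Delta R(\hat f)\le C\omega+2\lambda^{-1}\log(1/p)$. Moreover, for $0<\epsilon<1$, outside a set of samples of probability at most $\epsilon$, the inequality*
$$\Delta R\le C\omega+\lambda^{-1}\big[2\log(1/p)+8\log(1/\epsilon)\big]$$
*holds with $\pi_{-\lambda r}$-probability at least $1-\epsilon$.*

*Proof.* See Section 4.3. □

*Remark 3.3.* We have $\lambda\omega\ge A^{-1}N^{q/(2\kappa-1+q)}$. Subject to the restriction at $\kappa=1$, three results of [1] follow.

- Lemma 3.1 of [1] assumes $\log(1/p)=O(N^{q/(2\kappa-1+q)})$. We obtain its bounds: $O(\omega)$ in expectation and $O(\omega\log(e/\epsilon))$ in deviation.
- Theorem 3.2 of [1] has $q>0$. It assumes that $\pi(\Delta R\le t)\ge c''\pi\big(d(\cdot,\tilde f)\le C''t^{1/\kappa}\big)$ for all $t>0$, and that a ball around $\tilde f$ with radius of order $\omega^{1/\kappa}$ has mass at least $\exp(-O(\omega^{-q/\kappa}))$. Taking $t=A\omega$ with $A$ large gives the previous assumption.
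- Theorem 3.4 of [1] has $q=0$. It assumes that a ball around $\tilde f$ with radius of order $\omega$ has mass at least $N^{-O(1)}$. Since $\Delta R\le d(\cdot,\tilde f)$, we obtain its bound $O(\omega\log N)$.

The restriction at $\kappa=1$ is absent from these statements, but their proofs use the stronger condition $\lambda\le N/(8.2\,C'')$ [1, Remark 6.1]. Appendix B shows that it cannot be dropped.

## 4. Proofs

### 4.1. The cost of one link

Fix two classifiers $f,g$ and let $W\triangleq\mathbb 1_{Y\ne g(X)}-\mathbb 1_{Y\ne f(X)}$. Then $|W|\le1$ and $\mathbb EW^2\le d(f,g)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{tW}\le\exp\{t\,\mathbb EW+t^2d(f,g)\}$ for $|t|\le1$. Now $N[\Gamma(f)-\Gamma(g)]$ is a sum of $N$ independent copies of $W-\mathbb EW$. Hence
$$\mathbb E\exp\big\{Nt[\Gamma(f)-\Gamma(g)]-Nt^2d(f,g)\big\}\le1,\qquad|t|\le1.\tag{4.1}$$

**Lemma 4.1.** *Let $s,H>0$. Let $(\hat f,\hat g)$ be a random pair of classifiers, depending on the sample in any way, with values in a fixed set of at most $e^H$ pairs. If $\mathbb E\,d(\hat f,\hat g)\le s$, then*
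$$\mathbb E\big[\Gamma(\hat f)-\Gamma(\hat g)\big]\le2\sqrt{\frac{sH}N}+\frac HN.$$

*Proof.* The exponential in (4.1), evaluated at $(\hat f,\hat g)$, is at most its sum over all possible pairs. Its expectation is therefore at most $e^H$. For $0<t\le1$, Jensen's inequality gives
$$\mathbb E\big[\Gamma(\hat f)-\Gamma(\hat g)\big]\le ts+\frac H{Nt}.$$
Take $t=1\wedge\sqrt{H/(Ns)}$. □

### 4.2. Proof of Theorem 3.1

Choose $g\in\mathcal N$ with $d(g,\tilde f)\le u$. A minimizer of $r$ on $\mathcal N$ satisfies $\mathbb E\,\Delta r(\hat f)\le\Delta R(g)$. This is at most $u$ in case (i) and at most $(u/c'')^\kappa$ in case (ii). So all the estimators in the theorem satisfy $\mathbb E\,\Delta r(\hat f)\le Cv$, that is,
$$\mathbb E\,\Delta R(\hat f)\le Cv+\mathbb E\,\Gamma(\hat f).\tag{4.2}$$

#### 4.2.1. First step: stopping the chain at the mean distance

Put
$$\sigma(s)\triangleq\sqrt{\frac{s\,h(s)}N},\qquad s_k\triangleq2^k(u\vee v),\qquad\delta\triangleq s_0\vee\mathbb E\,d(\hat f,\tilde f)\le1,$$
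and define $J\ge0$ by $s_J\le\delta<s_{J+1}$. None of these quantities is random.

For $0\le k\le J$, let $f_k$ be the point nearest to $\hat f$ in an $s_k$-net given by (CA1). Set $f_{J+1}\triangleq\tilde f$. Then $\mathbb E\,d(\hat f,f_k)\le s_k$ for all $0\le k\le J+1$, and
$$\Gamma(\hat f)=\big[\Gamma(\hat f)-\Gamma(f_0)\big]+\sum_{k=0}^J\big[\Gamma(f_k)-\Gamma(f_{k+1})\big].$$
We apply Lemma 4.1 to each bracket.

The pair $(f_k,f_{k+1})$ takes at most $e^{2C'h(s_k)}$ values and has mean distance at most $3s_k$. By (3.1), $h(s_k)\le h(u)\le ANv\le ANs_k$, so $h(s_k)/N\le\sqrt A\,\sigma(s_k)$. This link therefore costs at most $C\sigma(s_k)$.

The pair $(\hat f,f_0)$ takes at most $|\mathcal N|$ values and has distance at most $u\vee v$. By (3.1), it costs at most
$$2\sqrt{\frac{A(u\vee v)h(u)}N}+\frac{Ah(u)}N\le C\sigma(s_0)+Cv.$$

With (4.2), this gives
$$\mathbb E\,\Delta R(\hat f)\le Cv+CS,\qquad S\triangleq\sum_{k=0}^J\sigma(s_k).\tag{4.3}$$

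#### 4.2.2. Second step: evaluating the sum

Let $y\triangleq1\vee\big(\mathbb E\,\Delta R(\hat f)/v\big)$, so that $y\le C+CS/v$. By (MA2) and Jensen's inequality, $\mathbb E\,d(\hat f,\tilde f)\le C''(yv)^{1/\kappa}$. Since also $s_0\le Av^{1/\kappa}$,
$$\delta\le Cy\,v^{1/\kappa}.\tag{4.4}$$
The definition of $w$ gives
$$\sigma(w^{1/\kappa})\le w.\tag{4.5}$$
Indeed, this is an equality for $q>0$. For $q=0$, the bound $w\ge1/N$ yields $h(w^{1/\kappa})\le\log(eN^{1/\kappa})=Nw^{2-1/\kappa}$.

*When $q<1$, the last term of $S$ dominates.* The function $\sigma$ is nondecreasing on $(0,1]$, so
$$S\le\sum_{j\ge0}\sigma(2^{-j}\delta)\le\sigma(\delta)\sum_{j\ge0}\sqrt{1+j}\;2^{-j(1-q)/2}\le C\sigma(\delta).$$
Here $v=w$. Since $\sigma$ is nondecreasing and $\sigma(s)/\sqrt s$ is nonincreasing, (4.4) and (4.5) give $\sigma(\delta)\le C\sqrt y\,v$. Thus $y\le C\sqrt y$, and so $y\le C$.

*When $q>1$, the first term dominates.* The terms decrease geometrically, so $S\le C\sigma(s_0)$. In both cases $s_0\ge b/A$, hence $S\le C\sigma(b)$. Finally $\sigma(b)=v$, by direct computation in case (i) and by the equality in (4.5) in case (ii).

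*When $q=1$, all terms equal $N^{-1/2}$.* Hence $S\le N^{-1/2}\log_2(2\delta/s_0)$. In case (i), this is at most $N^{-1/2}\log_2(2/v)\le Cv$. In case (ii), $v=N^{-1/2}$ and (4.4) gives $\delta/s_0\le Cyb/u$, so
$$y\le C\log y+C\log(2+b/u).$$
This implies $y\le C\log(2+b/u)$, which is (3.3). It gives (3.2) when $u\ge b/A$. □

*Remark 4.1.* In case (i), suppose only that each point of $\mathcal N$ is within distance $u$ of a point of $\mathcal F$. Then $\mathbb E\,d(\hat f,f_k)\le2s_k$, which changes only the constants in the first step. Each $g\in\mathcal N$ also satisfies $d(g,\tilde f)\le u+C''(\Delta R(g)+u)^{1/\kappa}$. Since $u\le Av$, inequality (4.4) still holds, and the rest of the proof is unchanged.

### 4.3. Proof of Theorem 3.3

We bound the numerator and the denominator of the posterior separately. This method is classical [9, 15], as is the use of a square root in it [17], and we claim no new idea in this section.

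Let $t\triangleq\lambda/N$, so that $t\le A\omega^{1-1/\kappa}$. If $t>1$, then $\kappa>1$ and $\omega\ge1/C$, and (3.4) follows from $\Delta R\le1$. Assume now that $t\le1$. By (MA2),
$$t\,d(f,\tilde f)\le\tfrac12\Delta R(f)+C\omega,\qquad f\in\mathcal F.$$
This uses Young's inequality when $1<\kappa<\infty$, the bound $tC''\le\frac12$ when $\kappa=1$, and $t\le A\omega$ when $\kappa=\infty$. Applying (4.1) with $g=\tilde f$ and with $\pm t$, we get for each $f\in\mathcal F$
$$\mathbb E\,e^{-\lambda\Delta r(f)}\le e^{-\lambda\Delta R(f)/2+C\lambda\omega},\qquad\mathbb E\,e^{\lambda\Delta r(f)}\le e^{3\lambda\Delta R(f)/2+C\lambda\omega}.\tag{4.6}$$

Put $U\triangleq\pi e^{\lambda\Delta R/2-\lambda\Delta r}$, $V\triangleq\pi e^{-\lambda\Delta r}$ and $B\triangleq\{\Delta R\le A\omega\}$. The first bound in (4.6) gives $\mathbb EU\le e^{C\lambda\omega}$. By the Cauchy–Schwarz inequality, $p^2\le V\,\pi(\mathbb 1_Be^{\lambda\Delta r})$, so the second bound gives $\mathbb EV^{-1}\le p^{-1}e^{C\lambda\omega}$. Using the Cauchy–Schwarz inequality twice more,
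$$\mathbb E\,\pi_{-\lambda r}e^{\lambda\Delta R/4}\le\mathbb E\sqrt{U/V}\le\sqrt{\mathbb EU\;\mathbb EV^{-1}}\le p^{-1/2}e^{C\lambda\omega}.$$
This is (3.4). The bound in expectation follows by Jensen's inequality. The deviation bound follows by applying Markov's inequality first to the sample and then under $\pi_{-\lambda r}$. □

## Appendix A. Proof of Proposition 3.2

We use the familiar device of placing one hypercube at each dyadic scale. Put
$$\theta\triangleq1-\frac1\kappa,\qquad\gamma\triangleq\frac{\theta n}{8\sqrt N},\qquad\mu\triangleq\gamma^{1/\kappa},\qquad m\triangleq\lfloor\log_2(1/\mu)\rfloor.$$
For large $n$ we have $2^{-n}\le\gamma\le\mu<1/3$. Hence $n-m\ge\theta n$, and also $2^{-m}<2\mu$.

The labels are $0$ and $1$. The pattern space consists of:

- a point $x_*$ of mass $\mu$, at which $Y=1$ with probability $(1-\gamma/\mu)/2$;
- for each level $k$ with $m<k\le n$, a set of $2^k$ points of mass $4^{-k}$ each, at which $Y$ is a fair coin;
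- a point $x_0$ carrying the remaining mass, at which $Y=0$.

The model consists of $\tilde f\equiv0$ and all $f$ with $f(x_*)=1$ and $f(x_0)=0$.

*The assumptions hold.* Every $f\ne\tilde f$ in $\mathcal F$ has $\Delta R(f)=\gamma=\mu^\kappa$ and $\mu\le d(f,\tilde f)\le3\mu$. This gives (MA3).

Given $s\in(0,1]$, let $j\triangleq\lceil\log_2(1/s)\rceil$. Setting $f$ to zero on the levels $k>j$ moves it by at most $2^{-j}\le s$. The resulting net has log-cardinality at most $2^{j+1}\log2\le3/s$, which gives (CA1). The same count with $j=n$ gives $\log|\mathcal F|\le3\sqrt N$.

*The minimizer misses $\tilde f$.* Let $\xi_x\triangleq\sum_{i:X_i=x}(2Y_i-1)$. Then
$$M\triangleq\max_{f\in\mathcal F\setminus\{\tilde f\}}\big[r(\tilde f)-r(f)\big]=\frac1N\Big(\xi_{x_*}+\sum_{x\ne x_*,x_0}(\xi_x)_+\Big).$$
For $x$ at level $k$, the variable $\xi_x$ is symmetric, with $\mathbb E\xi_x^2=\nu\triangleq N4^{-k}\ge1$ and $\mathbb E\xi_x^4\le\nu+3\nu^2\le4\nu^2$. By Hölder's inequality,
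$$\mathbb E(\xi_x)_+=\tfrac12\mathbb E|\xi_x|\ge\frac{(\mathbb E\xi_x^2)^{3/2}}{2(\mathbb E\xi_x^4)^{1/2}}\ge\frac{\sqrt\nu}4.$$
Each level therefore contributes at least $1/(4\sqrt N)$ to $\mathbb EM$. Since $\mathbb E\xi_{x_*}=-N\gamma$,
$$\mathbb EM\ge\frac{\theta n}{4\sqrt N}-\gamma=\gamma.$$

A function of independent variables which changes by at most $c_i$ when the $i$-th variable is changed has variance at most $\frac14\sum_ic_i^2$ [5, Corollary 3.2]. For $M$ we can take $c_i=2/N$, so $\operatorname{Var}M\le1/N$. By Chebyshev's inequality, the event $\{M\le0\}$ has probability at most $64/(\theta n)^2$, which is at most $1/2$ for large $n$.

When $M>0$, every minimizer of $r$ has excess risk $\gamma$. Hence $\mathbb E\,\Delta R(\hat f)\ge\gamma/2$. □

## Appendix B. The temperature when $\kappa=1$

The following example is in the spirit of Grünwald and Langford [10]. Let $X$ be uniform on $N^3$ points, and let $Y\in\{0,1\}$ be independent of $X$ with $\mathbb P(Y=1)=1/4$. Let $\mathcal F$ contain all classifiers. Then $\tilde f\equiv0$ and $\Delta R=d(\cdot,\tilde f)/2$, so (MA3) holds with $\kappa=1$.

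Let $\pi$ be the equal mixture of the point mass at $\tilde f$ and the uniform distribution on $\mathcal F$. Then $p\ge1/2$, and all the prior mass assumptions in Remark 3.3 hold. Take $\lambda=5N$.

With probability tending to one, the $X_i$ are distinct and $r(\tilde f)\ge1/5$. On this event, the point mass has unnormalized posterior weight at most $e^{-N}/2$. The uniform component has weight at least $2^{-N}/2$, because a fraction $2^{-N}$ of all classifiers fit the sample exactly.

So the uniform component is selected with probability tending to one. Under its posterior, the predictions outside the sample are fair coins. Therefore $\mathbb E\,\Delta R(\hat f)\to1/4$.

## References

1. J.-Y. Audibert, *Classification under polynomial entropy and margin assumptions and randomized estimators*, Prépublication 908, Laboratoire de Probabilités et Modèles Aléatoires, 2004.
2. J.-Y. Audibert and O. Bousquet, *Combining PAC-Bayesian and generic chaining bounds*, J. Mach. Learn. Res. **8** (2007), 863–889.
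3. A. R. Asadi, E. Abbe and S. Verdú, *Chaining mutual information and tightening generalization bounds*, NeurIPS, 2018; arXiv:1806.03803.
4. G. Balázs, A. György and C. Szepesvári, *Chaining bounds for empirical risk minimization*, arXiv:1609.01872, 2016.
5. S. Boucheron, G. Lugosi and P. Massart, *Concentration inequalities: a nonasymptotic theory of independence*, Oxford University Press, 2013.
6. O. Catoni, *PAC-Bayesian supervised classification*, IMS Lecture Notes Monograph Series **56**, 2007.
7. Y. Chu and M. Raginsky, *A unified framework for information-theoretic generalization bounds*, NeurIPS, 2023; arXiv:2305.11042.
8. R. M. Dudley, *The sizes of compact subsets of Hilbert space and continuity of Gaussian processes*, J. Funct. Anal. **1** (1967), 290–330.
9. S. Ghosal, J. K. Ghosh and A. W. van der Vaart, *Convergence rates of posterior distributions*, Ann. Statist. **28** (2000), 500–531.
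10. P. Grünwald and J. Langford, *Suboptimal behavior of Bayes and MDL in classification under misspecification*, Mach. Learn. **66** (2007), 119–149.
11. V. Koltchinskii, *Local Rademacher complexities and oracle inequalities in risk minimization*, Ann. Statist. **34** (2006), 2593–2656.
12. E. Mammen and A. B. Tsybakov, *Smooth discrimination analysis*, Ann. Statist. **27** (1999), 1808–1829.
13. P. Massart and É. Nédélec, *Risk bounds for statistical learning*, Ann. Statist. **34** (2006), 2326–2366.
14. D. Russo and J. Zou, *How much does your data exploration overfit? Controlling bias via information usage*, arXiv:1511.05219, 2015.
15. N. Syring and R. Martin, *Gibbs posterior concentration rates under sub-exponential type losses*, arXiv:2012.04505, 2020.
16. A. B. Tsybakov, *Optimal aggregation of classifiers in statistical learning*, Ann. Statist. **32** (2004), 135–166.
17. S. Walker and N. L. Hjort, *On Bayesian consistency*, J. R. Stat. Soc. Ser. B **63** (2001), 811–821.
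18. T. Zhang, *Information-theoretic upper and lower bounds for statistical estimation*, IEEE Trans. Inform. Theory **52** (2006), 1307–1321.
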